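\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{On Convergence in a Co-evolving Opinion-Leadership Model: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the opinion-leadership model of Alutto, Zino, Johansson, and Fontan, attachment to one's initial opinion grows with conviction and decays with disagreement. Their main theorem asserts that the origin is unstable and that, under an inequality on the parameters, the dynamics converges to a unique equilibrium whose opinions have magnitude at least a given $\eps$. We give a short, direct proof of the first assertion. The second is false as stated: in a three-agent example the equilibrium may not exist, and it may be missed when it does. Under a weaker inequality, we prove that the conclusion holds exactly when the magnitude of every opinion has lower limit at least $\eps$. This requirement is met if the initial opinions share a sign and have magnitude at least $\eps$, or if they have arbitrary signs and exceed $\eps$ in magnitude by an explicit margin. The proof compares the largest and smallest values of each coordinate on the limit set, and uses no center manifold, Jacobian matrix, or fixed-point theorem.
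\end{abstract}
\end{frontmatter}

\section{Introduction}
Classical models describe opinion formation as repeated averaging \citep{DeGroot1974}, possibly tempered by an attachment to one's initial belief \citep{Taylor1968,Friedkin1990}. Later work lets the weight that individuals give to themselves change with the outcome of their discussions \citep{Jia2015}. In this spirit, \citet{Alutto2026a} turn the attachment in Taylor's model into a state variable, called leadership, which is fed by strong opinions and eroded by disagreement. The resulting feedback is nonlinear, and convergence no longer follows from linear theory.

The main result of \citet[Theorem~3]{Alutto2026a} has two parts. Part (i), instability of the origin, is argued by a center manifold reduction. Part (ii) asserts convergence to a unique equilibrium with all opinions at distance at least $\eps$ from zero. It is argued by bounding the Jacobian of a map whose fixed points are equilibria, and applying Banach's theorem to the iterates of that map. We know of no other proof. The subsequent paper \citep{Alutto2026b} replaces the leadership equation by a replicator equation and asks which agents become leaders.

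Here we work directly with the trajectories. At a point of a compact invariant set where a coordinate is largest or smallest, that coordinate is stationary. Subtracting the stationarity equations at the two extremes gives two scalar inequalities, which force the set to be a point. Both ingredients are known in general form. The use of vanishing derivatives at asymptotic extremes is the fluctuation method of \citet{Hirsch1985}. Deducing convergence and uniqueness from a contraction of the diameter of limit sets is the small-gain principle of \citet{Sontag2002}. We carry out both steps in full for this model.

Our contribution has three parts. First, we show that part (ii) is false as stated, so we do not prove it in that form. Second, we prove part (i), and we prove part (ii) under a weaker parameter inequality with one added hypothesis: $\liminf_{t\to\infty}|x_i(t)|\ge\eps$ for every opinion $x_i$. The conclusion itself implies this hypothesis, so no case in which the original assertion is true is excluded. Third, we give sufficient conditions for the hypothesis that involve only the initial data. We also show that, for initial opinions of a common sign, the original assertion holds whenever the equilibrium it refers to exists.

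Section~\ref{sec:model} recalls the model and the original assertion, and Section~\ref{sec:examples} contains the counterexamples. Section~\ref{sec:stability}, which does not depend on them, states and proves the theorem. Section~\ref{sec:conclusion} closes with two open questions.

\section{Model Description}\label{sec:model}
\subsection{Notation}
We write $\boldsymbol 0$ and $\boldsymbol 1$ for the vectors of zeros and ones, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Vector inequalities are entry-wise. A set is \emph{invariant} if each of its points lies on a solution that is defined for all $t\in\R$ and never leaves the set.

We use two textbook facts on autonomous systems with a locally Lipschitz vector field.
\begin{itemize}
\item A compact set defined by finitely many affine inequalities $g_k\le0$ is positively invariant if, for each $k$, $\dot g_k\le0$ at all points of the set where $g_k=0$. This is Nagumo's theorem \citep[Theorem~3.1]{Blanchini1999}.
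\item The $\omega$-limit set of a bounded solution is nonempty, compact, and invariant, and the solution approaches it \citep[Lemma~4.1]{Khalil2002}.
\end{itemize}

\subsection{Dynamics}
Each of $n$ agents has an opinion $x_i\in\R$ and a leadership level $y_i\in[0,1]$. Let $W$ be any nonnegative row-stochastic $n\times n$ matrix. Then $s:=Wx$ collects the averages that the agents perceive, and $d:=x-s$ their disagreements. Given $\alpha,\beta>0$ and a vector of anchors $u\in\R^n$, consider
\begin{equation}\label{eq:model}
\begin{cases}
\dot x_i=-(1-y_i)d_i-y_i(x_i-u_i),\\
\dot y_i=\alpha(1-y_i)x_i^2-\beta y_id_i^2 .
\end{cases}
\end{equation}
The \emph{opinion-leadership model} is \eqref{eq:model} with $u=x(0)$, and we make this choice unless we say otherwise. Equilibria and invariant sets refer to the autonomous system \eqref{eq:model} on $\R^n\times[0,1]^n$ with $u$ held fixed. In terms of the susceptibilities $z_i:=1-y_i$, the system reads
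\begin{equation}\label{eq:z}
\begin{cases}
\dot x_i=u_i-x_i+z_i(s_i-u_i),\\
\dot z_i=\beta(1-z_i)d_i^2-\alpha z_ix_i^2 .
\end{cases}
\end{equation}

The first lemma is a variant of \citet[Lemma~1]{Alutto2026a}.
\begin{lem}\label{lem:box}
If a compact interval $J$ contains every $u_i$, then $J^n\times[0,1]^n$ is positively invariant for \eqref{eq:model}. In particular, solutions are bounded and exist for all $t\ge0$.
\end{lem}
\begin{pf}
On this box, $\dot x_i+x_i=y_iu_i+(1-y_i)s_i\in J$. Hence $\dot x_i\le0$ at the right endpoint of $J$ and $\dot x_i\ge0$ at the left one. Also, $\dot y_i\ge0$ if $y_i=0$ and $\dot y_i\le0$ if $y_i=1$. Nagumo's theorem applies.\qed
\end{pf}

Let $\underline x:=\min_iu_i$, $\bar x:=\max_iu_i$, and $\mc X:=[\underline x,\bar x]^n$. By Lemma~\ref{lem:box}, the opinions of the model stay in $\mc X$. For $\eps>0$, put
\begin{gather*}
D:=\bar x-\underline x,\qquad M:=\max\{|\underline x|,|\bar x|\},\qquad \rho:=\alpha/\beta,\\
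\kappa:=\frac{D^2}{\rho\eps^2},\qquad
\mc X_\eps:=\{x\in\mc X:\ |x_i|\ge\eps\ \text{for all } i\}.
\end{gather*}
We call an equilibrium $(x^*,y^*)$ an \emph{$\eps$-equilibrium} if $\min_i|x_i^*|\ge\eps$. Part (ii) of \citet[Theorem~3]{Alutto2026a} asserts that, if no $x_i(0)$ is zero and
\begin{equation}\label{eq:old}
\kappa\,(3+6M/\eps)<1,
\end{equation}
then the following property holds.
\begin{quote}
(P) There is exactly one $\eps$-equilibrium $(x^*,y^*)$, it satisfies $y^*>\boldsymbol 0$, and the solution converges to it.
\end{quote}

\section{Illustrative Examples}\label{sec:examples}
Condition \eqref{eq:old} holds for all large $\eps$, while the opinions never exceed $M$ in magnitude. So it cannot imply (P) by itself. In this section we show that restricting the size of $\eps$ does not remove the difficulty.

\subsection{Three-node network}
Solving $\dot z_i=0$ for $z_i$ and substituting into $\dot x_i=0$ shows that a vector $x$ with nonzero entries is the opinion vector of an equilibrium if and only if
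\begin{equation}\label{eq:phi}
x_i=\phi_i(x):=u_i-\frac{d_i^3}{\rho x_i^2}\qquad\text{for all } i .
\end{equation}
The original proof treats $\phi$ as a map of $\mc X_\eps$ into itself, and infers convergence of the solution from convergence of the iterates of $\phi$. Both steps can fail. Take $\alpha=10^{-1}$, $\beta=10^{-4}$, and
\[
W=\begin{bmatrix}1&0&0\\1&0&0\\0&0&1\end{bmatrix},\qquad
x(0)=\begin{bmatrix}-1/2\\1/2\\1\end{bmatrix},
\]
so that $D=3/2$, $M=1$, and $\rho=1000$. Agents 1 and 3 keep their initial opinions, and \eqref{eq:phi} reduces to $x_1=-1/2$, $x_3=1$, and the following equation for $v:=x_2$:
\begin{equation}\label{eq:cubic}
(v+\tfrac12)^3=1000\,v^2(\tfrac12-v).
\end{equation}
There is no root with $v\ge1/2$, where the left side is positive and the right side is not. There is none with $v\le-1/4$, where the left side is at most $1/64$ and the right side exceeds $46$. There is a root in $(1/4,1/2)$, because the difference of the two sides changes sign there.

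\subsection{Impact of the threshold}
Let $\eps=1/2$. Then $|x_i(0)|\ge\eps$ for all $i$, and the left side of \eqref{eq:old} equals $0.135$. Yet \eqref{eq:cubic} has no root with $|v|\ge1/2$. No $\eps$-equilibrium exists, and (P) fails for every $y(0)$.

\subsection{Impact of the initial leadership}\label{sec:trap}
Now let $\eps=1/4$, so that the left side of \eqref{eq:old} equals $0.972$. An $\eps$-equilibrium exists, and any such equilibrium has $x_2^*>1/4$. Moreover, $\phi$ does map $\mc X_\eps$ into itself, since on this set $\phi_1=-1/2$, $\phi_3=1$, and $|\phi_2-1/2|\le D\kappa=0.054$. Nevertheless, (P) fails whenever $y_2(0)\le1/20$.

To see this, write $w:=y_2$. The pair $(v,w)$ solves a planar system with
\[
\dot v=w-\tfrac12-v,\qquad \dot w\le v^2/10 .
\]
Consider the polygon
\[
T:=\{(v,w):\ -\tfrac12\le v\le0,\ \ 0\le w\le(1+v)/2\}.
\]
On its edges, $\dot v\ge0$ where $v=-1/2$, $\dot v\le0$ where $v=0$, and $\dot w\ge0$ where $w=0$. On the slanted edge $\dot v=-v/2$, so $\dot w-\dot v/2\le v^2/10+v/4\le0$. Thus $T$ is positively invariant.

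Since $|v|\le1$, for $t\in[0,2]$ we have $w(t)\le1/20+t/10\le1/4$, and hence $\dot v\le-1/4-v$. Therefore $v(2)\le-1/4+\frac34e^{-2}<0$, and the solution is in $T$ at time $2$. It follows that $x_2(t)\le0$ for all $t\ge2$. Agent 2 is drawn across zero before gaining enough leadership to resist, and never returns.

\section{Equilibria and Stability Analysis}\label{sec:stability}
In this section \eqref{eq:old} is replaced by the weaker condition
\begin{equation}\label{eq:new}
\kappa\,(3+2M/\eps)<1 .
\end{equation}
Existence, uniqueness, and convergence all come from the next proposition.

\begin{prop}\label{prop:point}
Assume \eqref{eq:new}. Then every nonempty compact invariant set $S\subseteq\mc X_\eps\times[0,1]^n$ is a single point, and at this point $z_i\le\kappa$ for all $i$.
\end{prop}
\begin{pf}
Define the widths
\[
\xi:=\max_i\big(\max_Sx_i-\min_Sx_i\big),\quad
\zeta:=\max_i\big(\max_Sz_i-\min_Sz_i\big).
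\]
If a coordinate attains its maximum or minimum over $S$ at some point, then its time derivative vanishes there, because the solution through that point stays in $S$ in both time directions.

At an extremum of $z_i$, the second equation in \eqref{eq:z} therefore gives
\[
z_i=h(q_i),\quad\text{where}\quad h(q):=\frac{q^2}{\rho+q^2},\quad q_i:=\frac{d_i}{x_i}=1-\frac{s_i}{x_i}.
\]
Since $|q_i|\le D/\eps$, the maximum of $z_i$ on $S$ is at most $\kappa$. Any two points of $S$, one of them marked by primes, satisfy $|s_i-s_i'|\le\xi$ and
\[
|q_i-q_i'|=\left|\frac{s_i'-s_i}{x_i}+\frac{s_i'(x_i-x_i')}{x_ix_i'}\right|
\le\frac{\xi}{\eps}\Big(1+\frac M\eps\Big).
\]
On $[-D/\eps,D/\eps]$ we have $|dh/dq|\le2|q|/\rho\le2D/(\rho\eps)$. Comparing the maximum and the minimum of $z_i$, we obtain
\begin{equation}\label{eq:zeta}
\zeta\le\frac{2D}{\rho\eps^2}\Big(1+\frac M\eps\Big)\xi .
\end{equation}

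At an extremum of $x_i$, the first equation in \eqref{eq:z} gives $x_i=u_i+z_i(s_i-u_i)$. Subtracting this identity at the minimum from the one at the maximum yields
\[
x_i-x_i'=z_i(s_i-s_i')+(z_i-z_i')(s_i'-u_i),
\]
and so
\begin{equation}\label{eq:xi}
\xi\le\kappa\,\xi+D\,\zeta .
\end{equation}
Together, \eqref{eq:zeta} and \eqref{eq:xi} give $\xi\le\kappa(3+2M/\eps)\,\xi$. Hence $\xi=0$ by \eqref{eq:new}, and $\zeta=0$ by \eqref{eq:zeta}.\qed
\end{pf}

We can now state the main result. Instability of the origin has two readings, depending on whether the anchors move with the initial condition or stay fixed, as they do in the linearization of \citet{Alutto2026a}. We treat both.

\begin{thm}\label{th:main}
Let $W$ be row-stochastic and $\alpha,\beta>0$.
\begin{enumerate}
\item[(i)] The origin is an unstable equilibrium of the opinion-leadership model. It is also unstable for \eqref{eq:model} with any fixed $u\neq\boldsymbol 0$.
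\item[(ii)] Let $x(0)\in\R^n$, $y(0)\in[0,1]^n$, and $\eps>0$, and assume \eqref{eq:new}. Then the model has at most one $\eps$-equilibrium. If it exists, it satisfies $y_i^*\ge1-\kappa>0$ and $|x_i^*-x_i(0)|\le D\kappa$ for all $i$. Moreover, (P) holds if and only if
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}|x_i(t)|\ge\eps\qquad\text{for all } i .
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
(i) The vector field vanishes at the origin for every $u$. For any $\delta\ne0$, the model has the solution $x(t)=\delta\boldsymbol 1$, $y(t)=(1-e^{-\alpha\delta^2t})\boldsymbol 1$ (compare \citealp[Corollary~5]{Alutto2026a}). It starts at $(\delta\boldsymbol 1,\boldsymbol 0)$ and has $y(t)\to\boldsymbol 1$, which proves the first claim.

For the second, we use $\sum_iy_i$ in the manner of a Chetaev function. Fix $k$ with $u_k\ne0$, and let $\eta:=\alpha/(2\alpha+2\beta\|I-W\|^2)$. It suffices to show that no solution with $y_k(0)>0$ satisfies $y(t)\le\eta\boldsymbol 1$ for all $t\ge0$. Along such a solution,
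\[
\sum\nolimits_i\dot y_i\ge\alpha(1-\eta)\|x\|^2-\beta\eta\|d\|^2\ge\tfrac\alpha2\|x\|^2 .
\]
As $y$ is bounded, $x$ is square integrable on $[0,\infty)$, and so are $s$ and $d$. From $\dot y_k\ge-\beta d_k^2y_k$ we get $y_k(t)\ge c>0$ for all $t$. Now $\dot x_k=y_ku_k+g$, where $g:=(1-y_k)s_k-x_k$ is square integrable. By the Cauchy--Schwarz inequality,
\[
|x_k(t)-x_k(0)|\ge c\,|u_k|\,t-\sqrt t\,\|g\|_{L^2}\to\infty,
\]
which contradicts Lemma~\ref{lem:box}.

(ii) Let $(x^*,y^*)$ be an $\eps$-equilibrium. Then $y^*>\boldsymbol 0$, since $y_i^*=0$ would give $\dot y_i>0$. At an index $i$ where $x_i^*$ is largest we have $d_i\ge0$, so $\dot x_i=0$ forces $x_i^*\le u_i\le\bar x$. In the same way $\min_ix_i^*\ge\underline x$, and thus $x^*\in\mc X_\eps$. One or two $\eps$-equilibria therefore form a set to which Proposition~\ref{prop:point} applies. This gives uniqueness and $z_i^*\le\kappa$, whence $|x_i^*-u_i|=z_i^*|s_i^*-u_i|\le D\kappa$.

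Clearly (P) implies \eqref{eq:liminf}. Conversely, by Lemma~\ref{lem:box} and \eqref{eq:liminf}, the $\omega$-limit set of the solution lies in $\mc X_\eps\times[0,1]^n$. By Proposition~\ref{prop:point} it is a single point. Being invariant, this point is an $\eps$-equilibrium, and the solution converges to it.\qed
\end{pf}

\begin{rem}
The restriction $u\neq\boldsymbol 0$ in the second claim of (i) cannot be dropped. For $n=1$ and fixed $u=0$, the function $\alpha x^2/2-y-\ln(1-y)$ is constant along solutions and positive definite near the origin, which is therefore stable.
\end{rem}

Condition \eqref{eq:liminf} concerns the trajectory. The next corollary gives conditions that can be checked without solving the differential equations. Case (b) is a first-exit argument; one of the same kind is used for the replicator model in \citet[Proposition~1]{Alutto2026b}.

\begin{cor}\label{cor:data}
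Property (P) holds in each of the following cases, with $y(0)\in[0,1]^n$ arbitrary in (a) and (c).
\begin{enumerate}
\item[(a)] Condition \eqref{eq:new} holds, and $x(0)\ge\eps\boldsymbol 1$ or $x(0)\le-\eps\boldsymbol 1$.
\item[(b)] Condition \eqref{eq:new} holds and, for all $i$,
\begin{equation}\label{eq:margin}
|x_i(0)|\ge\eps+D\kappa+\frac{D\,(1-y_i(0))}{\max\{1,\alpha\eps^2\}} .
\end{equation}
\item[(c)] Condition \eqref{eq:old} holds, $x(0)>\boldsymbol 0$ or $x(0)<\boldsymbol 0$, and an $\eps$-equilibrium exists.
\end{enumerate}
\end{cor}
\begin{pf}
(a) Here $\mc X_\eps=\mc X$, so Lemma~\ref{lem:box} gives \eqref{eq:liminf}.

(b) If $D=0$, we are in case (a). Otherwise $\kappa>0$ and $|x_i(0)|>\eps$. Suppose that $|x_i|$ first equals $\eps$ at time $t_0$, and let $\lambda:=\alpha\eps^2$. On $[0,t_0]$ we have $\dot z_i\le\lambda(\kappa-z_i)$, so $z_i(t)\le\kappa+z_i(0)e^{-\lambda t}$. Integrating the first equation in \eqref{eq:z}, we find
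\begin{align*}
|x_i(t_0)-x_i(0)|&\le D\int_0^{t_0}e^{t-t_0}z_i(t)\,dt\\
&<D\kappa+\frac{D\,z_i(0)}{\max\{1,\lambda\}} .
\end{align*}
By \eqref{eq:margin}, $|x_i(t_0)|>\eps$, a contradiction. Hence \eqref{eq:liminf} holds.

(c) By the symmetry $(x,u)\mapsto(-x,-u)$, we may assume $x(0)>\boldsymbol 0$. The given equilibrium has $x^*\in\mc X_\eps$, so $x^*\ge\eps\boldsymbol 1$ and $M\ge\eps$. Since $D\le M$, condition \eqref{eq:old} gives $D\kappa<\eps/6$. Theorem~\ref{th:main}(ii) then yields $x(0)\ge\eps'\boldsymbol 1$ with $\eps':=5\eps/6$. With $\eps'$ in place of $\eps$, the left side of \eqref{eq:new} becomes
\[
\kappa\,(4.32+3.456\,M/\eps)\le\kappa\,(3+6M/\eps)<1 .
\]
By (a), the solution converges to the only $\eps'$-equilibrium, which must be the given one.\qed
\end{pf}

The margin in \eqref{eq:margin} takes a simple form under the original condition \eqref{eq:old}, which implies $D\kappa<\eps/3$. If $|x_i(0)|\ge4\eps/3$ for all $i$, then (P) holds for $y(0)=\boldsymbol 1$. Since the equilibria do not depend on $y(0)$, the $\eps$-equilibrium then exists for every $y(0)$. If $|x_i(0)|\ge2\eps$ for all $i$ and $\beta D^2\ge1/2$, then $D/(\alpha\eps^2)\le2D\kappa$, and (P) holds for every $y(0)$.

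In the example of Section~\ref{sec:trap}, condition \eqref{eq:margin} is met by $y(0)=\boldsymbol 1$. The same initial opinions thus lead to the $\eps$-equilibrium for one choice of $y(0)$ and not for another. In particular, the sign assumption in (c) cannot be removed.

\begin{rem}
\citet{Alutto2026a} also study the model with $\tau\dot y_i$ in place of $\dot y_i$, in the limits $\tau\to0$ and $\tau\to\infty$. This amounts to dividing $\alpha$ and $\beta$ by $\tau$, which leaves $\kappa$ unchanged. Theorem~\ref{th:main} and Corollary~\ref{cor:data}(a),(c) therefore hold as stated for every $\tau>0$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We gave a direct proof that the origin of the opinion-leadership model is unstable, and showed that the original convergence condition is not sufficient by itself. Under the weaker inequality \eqref{eq:new}, the solution converges to a unique $\eps$-equilibrium exactly when \eqref{eq:liminf} holds. The convergence proof rests on the two inequalities \eqref{eq:zeta} and \eqref{eq:xi} for the widths of the limit set.

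Two questions remain for initial opinions of mixed sign. One is to describe exactly the initial leadership profiles that lead to the $\eps$-equilibrium, since \eqref{eq:margin} is only sufficient. The other is whether the solutions that violate \eqref{eq:liminf} still converge to some equilibrium.

\end{document}
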